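# One p-value formula for the kernel CUSUM test, for every spectrum and sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel CUSUM test for gradual changes is calibrated either by permutations or by a tail expansion built on the leading eigenvalue of the kernel. The expansion breaks down as the dimension grows. We give one analytic p-value for all kernels and sample sizes. It is the tail probability at the middle split, multiplied by a universal function of a single parameter. Its ratio to the limiting null tail tends to one as the tail tends to zero, uniformly over all spectra. Computed from the empirical eigenvalues, it also bounds the exact permutation tail up to a factor $1+o(1)$, uniformly over all kernel matrices of all sizes. The resulting test has type I error at most $\alpha(1+o(1))$ as $\alpha\to0$, under no assumption other than exchangeability.

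## 1 Introduction

Given time-ordered observations $Y_1,\dots,Y_T$, a change point procedure needs (a) a statistic that responds to changes in distribution, and (b) a rule for deciding when that statistic is too large. For gradual changes, Nie and Nicolae (2021) proposed a kernel version of the CUSUM statistic of Vogt and Dette (2015). Its null limit has tail
$$p_\infty(x)=\mathbb P\Big(\sup_{0\le u\le1}\sum_l\lambda_lB_l(u)^2\ge x\Big),$$
where the $B_l$ are independent Brownian bridges and $\lambda_1\ge\lambda_2\ge\cdots\ge0$ are the eigenvalues of the centered kernel. Their analytic p-value rests on Theorem 2.1 of Liu and Ji (2014). For a fixed finite spectrum in which $\lambda_1$ has multiplicity $q$, that theorem gives
$$p_\infty(x)\sim\frac{2\sqrt\pi}{\Gamma(q/2)}\Big(\frac{2x}{\lambda_1}\Big)^{(q-1)/2}e^{-2x/\lambda_1}\prod_{l>q}\Big(1-\frac{\lambda_l}{\lambda_1}\Big)^{-1/2},\qquad x\to\infty.\tag{1}$$

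The right side of (1) is discontinuous in the spectrum, and it requires an estimate of $q$. At nominal level 0.05, Nie and Nicolae (2021, Table 3) report type I errors of 0.34 in dimension 20 and 0.91 in dimension 50. They attribute this to the multiplicity and to error in the estimated leading eigenvalue, and they recommend permutations in such cases. This raises a question: *is there an analytic p-value that needs neither a spectral gap nor accurate eigenvalue estimates?*

**Related work.** Kiefer (1959) found $p_\infty$ when the eigenvalues are equal. Expansions such as (1) come from the double sum method (Piterbarg, 1996), with the spectrum held fixed. Tail approximations for other kernel scan statistics appear in Li et al. (2015) and Song and Chen (2022). Gaussian approximations in growing dimension appear in Boniece et al. (2022) and Bücher and Decker (2026). These are large-sample results under conditions on the data. Gretton et al. (2009) calibrate a two-sample test from the whole empirical spectrum.

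The closest finite-sample results concern either one split or very special data. Pinelis (1994) bounds Rademacher sums and Hotelling's statistic by a constant multiple of a Gaussian tail. For scalar sums, Pinelis (2012) improves the constant to $1+o(1)$. For a maximum over splits, Massart (1990) treats the one-sample Kolmogorov–Smirnov statistic, and Wei and Dudley (2011) treat two samples of equal size.

**Contributions.** We answer the question affirmatively, in the limit of small significance levels.

- Theorem 4.1 gives an expansion of $p_\infty$ whose relative error vanishes uniformly over all spectra. It has three regimes, and (1) sees only one of them.
- Theorem 4.3 shows that the same formula bounds the permutation tail of every kernel matrix, with the sharp constant $1+o(1)$.

To our knowledge, neither statement was previously available, even up to a constant factor.

## 2 Problem Statement

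Let $k$ be a positive semidefinite kernel with feature map $\phi$, and let $\bar\phi$ be the sample mean of the $\phi(Y_t)$. Define
$$K_{ij}=\frac1T\big\langle\phi(Y_i)-\bar\phi,\ \phi(Y_j)-\bar\phi\big\rangle,\qquad M=\max_{t\le T}\sum_{i,j\le t}K_{ij}.$$
In the notation of Nie and Nicolae, $K=K_0/T$ and $M=T\widehat{\mathcal D}_T(1)$.

Let $p_{\rm perm}(x)$ be the fraction of the $T!$ orderings of the data for which $M\ge x$. The null hypothesis is that $Y_1,\dots,Y_T$ are exchangeable. We want a function of $x$ and the eigenvalues that approximates $p_\infty$ and bounds $p_{\rm perm}$, in relative terms.

## 3 Methodology

Take a nonzero summable spectrum and independent standard normal variables $Z_l$. Put
$$r=4x,\qquad \tau=\sum_l\lambda_l,\qquad Q=\sum_l\lambda_lZ_l^2,\qquad p_0(x)=\mathbb P(Q\ge r).$$
Then $p_0$ is the limiting tail at the single split $u=1/2$, so $p_0\le p_\infty$. If $r>\tau$, define $\theta\in(0,1/(2\lambda_1))$ and $\gamma$ by
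$$\sum_l\frac{\lambda_l}{1-2\theta\lambda_l}=r,\qquad \gamma=\frac{4\theta(r-\tau)^2}{r}.\tag{2}$$
If $r\le\tau$, set $\gamma=0$. With $W$ a two-sided standard Brownian motion, let $\Psi(0)=1$ and
$$\Psi(\gamma)=\mathbb E\exp\sup_{s\in\mathbb R}\Big(\sqrt2W(s)-|s|-\frac{s^2}{\gamma}\Big).$$
The proposed p-value is
$$p^\star(x)=p_0(x)\,\Psi(\gamma).\tag{3}$$

The function $\Psi$ is a generalized Piterbarg constant (Bai et al., 2018). It does not depend on the data and can be tabulated once. The one-sided maxima in its definition have laws expressible through Airy functions (Groeneboom, 1989). Lemma 1 below shows that
$$\max(1,\sqrt{\pi\gamma})\le\Psi(\gamma)\le2+\sqrt{\pi\gamma}.\tag{4}$$

## 4 Theory

Throughout this section, $\varepsilon(\cdot)$ denotes a universal bounded function on $(0,1]$ with $\varepsilon(\alpha)\to0$ as $\alpha\to0$. Proofs are in Appendix B.

### 4.1 The Limiting Null Distribution

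**Theorem 4.1.** *For every nonzero summable spectrum and every $x$ with $p_0(x)\le\alpha$,*
$$\left|\frac{p_\infty(x)}{p^\star(x)}-1\right|\le\varepsilon(\alpha).$$

*Remark 4.2.* The factor $\Psi(\gamma)$ is the cost of searching over split points.

- If $\gamma\to0$, the search is free and $p_\infty\sim p_0$.
- If $\gamma$ has a finite positive limit, Brownian motion with parabolic drift determines the cost.
- If $\gamma\to\infty$, the cost is asymptotic to $\sqrt{\pi\gamma}$.

A fixed spectrum has $\gamma\sim2r/\lambda_1$, which is the setting of (1). For $d$ eigenvalues equal to one, $\gamma=2(r-d)^3/r^2$. The three regimes then occur when $\log(1/p_0)$ is respectively much smaller than, comparable to, and much larger than $d^{1/3}$.

### 4.2 Finite Samples

**Theorem 4.3.** *For every $T$, kernel and data set with $K\ne0$, compute $p_0$ and $p^\star$ from all eigenvalues of $K$. Whenever $p_0(x)\le\alpha$,*
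$$p_{\rm perm}(x)\le(1+\varepsilon(\alpha))\,p^\star(x).$$

Let $\hat p$ be either $p^\star(M)$ or $p_\infty(M)$, computed from the eigenvalues of $K$. Set $\hat p=1$ if $K=0$.

**Corollary 4.1.** *(1) If $Y_1,\dots,Y_T$ are exchangeable, then*
$$\mathbb P(\hat p\le\alpha)\le\alpha(1+\varepsilon(\alpha)).$$

*(2) Let $\hat p_t$ be computed from $Y_1,\dots,Y_t$, and let $\hat\rho=T^{-1}\#\{t:\hat p_t>\alpha\}$. If the first $T\rho^*$ observations are exchangeable, the underestimation error satisfies*
$$\mathbb E[\rho^*-\hat\rho]_+\le\rho^*\alpha(1+\varepsilon(\alpha)).$$

*Remark 4.4.* No moments are assumed, and the dimension may exceed $T$. The empirical eigenvalues need not be close to any population quantity. The leading constant in part (1) is sharp: for i.i.d. normal scalars and the linear kernel, the level of the test based on $p_\infty$ tends to $\alpha$ as $T\to\infty$.

*Remark 4.5.* The proof cannot simply bound each split by its Gaussian counterpart, because skewness can make the permutation tail the heavier one away from $u=1/2$. After conditioning on an auxiliary Gaussian vector, however, skewness only translates the bound on the profile of these tails across splits (Lemma 3). Summing over splits removes the translation.

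## 5 Discussion

Multiple eigenvalues and poor eigenvalue estimates do not prevent analytic calibration, provided that the whole spectrum is used. Our proof gives no rate for $\varepsilon$, so it does not certify a numerical error at $\alpha=0.05$. Theorem 4.3 has no general converse, since $p_{\rm perm}(x)=0$ for large $x$. Serial dependence that violates exchangeability is not covered.

## A Summary of the Proposed Procedure

**Algorithm 1** Calibration of the kernel CUSUM test

1. **input**: kernel matrix of the data, level $\alpha$.
2. compute $M$ and all eigenvalues of $K$.
3. compute $p_0(M)$ by numerical inversion (Imhof, 1961), and $\gamma$ from Equation (2).
4. **return** "reject" if $p_0(M)\Psi(\gamma)\le\alpha$.

**Computational complexity analysis.** The eigenvalues cost $O(T^3)$ at any level, and the remaining computations are one-dimensional. A Monte Carlo permutation test needs of order $1/\alpha$ permutations, each costing $O(T^2)$.

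## B Technical Proofs

**Notations.** We write $c,C$ for positive constants, and $\varphi,\Phi$ for the standard normal density and distribution function. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_4$ is the $\ell^4$ norm.

Let $K\neq0$ be any positive semidefinite matrix, with eigenvalues $\lambda_l$. For independent uniform variables $U_i$ on $[0,1]$, define
$$\eta_i(u)=2\big(\mathbb I(U_i\le u)-u\big),\qquad R(u)=\tfrac12\big(\eta(u)^\top K\eta(u)-r\big),$$
and let $p_K=\mathbb P(R(u)\ge0\text{ for some }u)$. If $K\mathbf 1=0$, then $p_K=p_{\rm perm}(x)$. Write $m=1-2u$, so that $\eta_i(u)\in\{m-1,m+1\}$.

To prove uniform statements, we work along an arbitrary sequence of pairs $(K,x)$ with $p_0\to0$. By Lemma 2(i), eventually $r>\tau$. We rescale $K$ and $x$ so that $\theta=1/2$. Then $\|K\|<1$, and
$$\Delta:=r-\tau=\sum_l\frac{\lambda_l^2}{1-\lambda_l}\ge\operatorname{tr}K^2,\qquad\gamma=\frac{2\Delta^2}r.$$
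Let $\chi=e^{-r/2}\det(I-K)^{-1/2}$ be the Chernoff bound for $p_0$. Since $\log(1/\chi)=\frac12\sum_l\sum_{j\ge2}(1-1/j)\lambda_l^j$,
$$p_0\le\chi,\qquad e^{-\Delta/2}\le\chi\le e^{-\Delta/4}.\tag{5}$$

Under the law with density $e^{(Q-r)/2}/\chi$, the variable $Q$ is a Gaussian quadratic form with mean $r$. This law has relative entropy $\log(1/\chi)$, and Lemma 2(i) shows that it gives $\{Q\ge r\}$ probability at least $c$. The entropy inequality yields $c\log(1/p_0)\le\Delta/2+\log2$. Hence $\Delta\to\infty$.

Put $\ell=\log\Delta$. The symbol $\tilde O$ hides powers of $\ell$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(\Delta^{-j})$ for every $j$. All estimates are uniform in $u$ and in the vector $z$ defined next.

**Change of measure.** Let $z\sim N(0,K(I-K)^{-1})$. Let $\mathbb E_{u,z}$ refer to the product law obtained by tilting $\eta(u)$ by $e^{z^\top\eta(u)}$, and define
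$$\Pi_u(z)=\prod_ie^{-z_i^2/2}\,\mathbb E\big[e^{z_i\eta_i(u)}\mid z\big].$$
We use the Gaussian linearization $e^{\eta^\top K\eta/2}=\mathbb E_{z'\sim N(0,K)}e^{z'^\top\eta}$ (Hubbard, 1959). For any function $g\ge0$ of $\eta(u)$, it gives
$$\mathbb E[e^{R(u)}g]=\chi\,\mathbb E\big[\Pi_u(z)\,\mathbb E_{u,z}g\big].\tag{6}$$

We also use the Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin, 2013). Suppose that the $\zeta_i$ are independent and centered, and either bounded by 2 or standard normal. Then $N=a^\top\zeta+\zeta^\top A\zeta$ satisfies
$$\mathbb P(|N-\mathbb EN|\ge y)\le C\exp\Big(-c\min\Big\{\frac{y^2}{\|a\|^2+\|A\|_F^2},\frac y{\|A\|}\Big\}\Big).\tag{7}$$

In an eigenbasis of $K$,
$$z^\top Kz=\sum_l\frac{\lambda_l^2Z_l^2}{1-\lambda_l},\qquad\|z\|^2-z^\top Kz=\sum_l\lambda_lZ_l^2,\qquad z^\top Kz-\|Kz\|^2=\sum_l\lambda_l^2Z_l^2.$$
Let $\mathcal G_0$ be the event that the first sum is at most $\ell^2\Delta$ and the other two are within $\ell^2\sqrt\Delta$ of their means. By (7), its complement has negligible probability. Put
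$$\mu=\tfrac12(z^\top Kz-\Delta),\qquad\sigma^2=\|Kz\|^2+\tfrac12\operatorname{tr}K^2,\qquad\mathcal G=\mathcal G_0\cap\{|\mu|\le\Delta^{2/3}\}.$$
On $\mathcal G$,
$$\|z\|^2\sim r,\qquad\|Kz\|^2+\operatorname{tr}K^2=\Delta+O(\Delta^{2/3}),\qquad\sigma^2\asymp\Delta.\tag{8}$$
Finally, define
$$f(z)=\mathbb I_{\mathcal G}\,\frac{\varphi(\mu/\sigma)}\sigma,\qquad\bar f(z)=\frac{\mathbb I_{\mathcal G}}{\sqrt\Delta\,(1+\mu^2/\Delta)},\qquad J=\mathbb Ef(z).$$
We have $f\le C\bar f$, and $\bar f\ge\Delta^{-5/6}/2$ on $\mathcal G$.

**Regular states.** For a function $g$ of $\eta=\eta(u)$, let $\partial_ig=\frac12(g|_{\eta_i=m+1}-g|_{\eta_i=m-1})$. Put
$$d_i=\partial_iR=(K\eta)_i-K_{ii}(\eta_i-m),\qquad\nu^4=\sum_iK_{ii}^2\le\Delta.$$
We call $\eta(u)$ *regular* if $\nu\le2\ell$, $m^2r\le2\ell^2$, and
$$\max\Big\{\big|\|d\|^2-\Delta\big|,\ \sum_id_i^4,\ \Big|\sum_i\eta_id_i^2\Big|\Big\}\le\frac\Delta\ell.\tag{9}$$

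### B.1 Technical Lemmas

Let $H(L)=\mathbb E\exp\sup_{0\le s\le L}(\sqrt2W(s)-s)$.

**Lemma 1.** *We have $L+1\le H(L)\le L+2$. The function $\Psi$ is continuous and nondecreasing on $[0,\infty)$, and it satisfies (4).*

**Lemma 2.** *(i) Let $N$ be a finite nonnegative combination of the $Z_l^2$, with standard deviation $\omega>0$. With absolute constants, $\mathbb P(N\ge\mathbb EN)\ge c$ and*
$$\mathbb P(|N-\mathbb EN|\le y)\asymp\min(1,y/\omega),\qquad y>0.$$

*(ii) $J\ge c/\Delta$ and $\mathbb E\bar f\le CJ$.*

**Lemma 3.** *(i) $\Pi_u(z)\le e^{-cm^2\|z\|^2}$. Moreover, $\Pi_u(z)$ is negligible unless $\|z\|_4\le\ell$ and $|m|\|z\|\le\ell$.*

*(ii) For $z\in\mathcal G$ there is a number $m_0(z)$, independent of $u$, such that*
$$\Pi_u(z)\le\exp\big\{-\tfrac12(1-o(1))\,r\,(m-m_0(z))^2\big\}+\mathrm{negl}.$$

**Lemma 4.** *(i) Fix a continuous $F\ge0$ that vanishes on a left half-line and grows at most linearly. Then*
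$$\mathbb EF(R(u))/\chi\le\mathbb E\Big[\Pi_u\Big(f\int F(y)e^{-y}dy+o(1)\bar f\Big)\Big]+\mathrm{negl},$$
$$\mathbb E[F(R(u));\ \eta(u)\text{ not regular}]/\chi\le o(1)\,\mathbb E[\Pi_u\bar f]+\mathrm{negl}.$$

*(ii) We have $p_0\sim\chi J$. For each fixed $y\in\mathbb R$,*
$$\mathbb P(Q\ge r+2y)\sim e^{-y}p_0,\qquad\mathbb P\Big(Q\ge r+2y,\ \Big|\sum_l\lambda_l^2Z_l^2-\Delta\Big|>\frac\Delta\ell\Big)=o(p_0).$$

For fixed $L\ge1$, cut $[0,1]$ into closed *blocks* at the points where $m\in(L/\Delta)\mathbb Z$. The *anchor* of a block is its endpoint nearer to $1/2$. Let $E_B$ be the event that $R\ge0$ somewhere on $B$.

**Lemma 5.** *For a block $B$ with anchor $u$,*
$$\mathbb P(E_B)/\chi\le\mathbb E\big[\Pi_u\big(H(L)f+o(1)\bar f\big)\big]+\mathrm{negl}.$$
*If $\gamma\le\gamma'$ for a fixed $\gamma'>0$, the two blocks $B,B'$ anchored at $1/2$ satisfy*
$$\mathbb P(E_B\cup E_{B'})\le(\Psi(\gamma')+o(1))\,p_0.$$

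### B.2 Proof of Theorem 4.3

*Proof.* We prove the following for all positive semidefinite $K$:
$$\limsup p_K/p^\star\le1.\tag{10}$$
Passing to a subsequence, assume that $\gamma\to\gamma_0\in[0,\infty]$. There are $O(\Delta)$ blocks, and $p_0\sim\chi J\ge c\chi/\Delta$. The negligible terms in Lemma 5 therefore contribute $o(p_0)$ in total.

**When $\gamma_0=\infty$.** The anchors have spacing $L/\Delta$ in $m$, and $m=0$ occurs twice. For $z\in\mathcal G$, Lemma 3(ii) gives
$$\sum_{\text{blocks}}\Pi_u(z)\le2+(1+o(1))\frac\Delta L\sqrt{\frac{2\pi}r}=(1+o(1))\frac{\sqrt{\pi\gamma}}L,$$
whatever the value of $m_0(z)$. Sum Lemma 5 over the blocks and use Lemmas 1 and 2(ii). This gives $\limsup p_K/p^\star\le H(L)/L$. Let $L\to\infty$.

**When $\gamma_0<\infty$.** Fix $\gamma'>\gamma_0$. Use the second part of Lemma 5 for the two central blocks. For the other blocks, use its first part together with Lemma 3(i) and (8). Then
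$$\limsup\frac{p_K}{p_0}\le\Psi(\gamma')+C(L+2)\sum_{j\ge1}e^{-cj^2L^2/\gamma'}.$$
Let $L\to\infty$ and then $\gamma'\downarrow\gamma_0$.

This proves (10). The function $\varepsilon$ can be taken bounded because $p_K/p^\star\le1/p_0$. $\square$

### B.3 Proof of Theorem 4.1

*Proof.* The supremum defining $p_\infty$ is a squared Gaussian norm and has no atoms. If the spectrum is truncated, then $p_\infty$, $p_0$ and $\gamma$ converge as the truncation is removed, and $p_0$ converges from below. It therefore suffices to treat finite spectra.

**Upper bound.** Let $K$ be block diagonal, with $n\times n$ blocks $(\lambda_l/n)\mathbf 1\mathbf 1^\top$. Its nonzero spectrum does not depend on $n$. The process $\eta^\top K\eta/4$ is the $\lambda$-weighted sum of squares of independent uniform empirical processes. By Donsker's theorem, $p_K\to p_\infty$ as $n\to\infty$. The uniform bound (10) therefore passes to $p_\infty$.

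**Lower bound.** Write $B_l(u)=X_l(t)/(2\cosh t)$, where $u=e^{2t}/(1+e^{2t})$. The $X_l$ are independent stationary Ornstein–Uhlenbeck processes with covariance $e^{-|t-t'|}$. With $\tilde R(s)=\frac12\big(\sum_l\lambda_lX_l(s/\Delta)^2-r\big)$,
$$p_\infty=\mathbb P\big(\tilde R(s)\ge\tfrac r2\sinh^2(s/\Delta)\text{ for some }s\big).$$
For fixed $A$, the boundary equals $s^2/\gamma+o(1)$ on $|s|\le A\sqrt\gamma$.

On either side of zero, $X_l(t)=e^{-|t|}(X_l(0)+W_l(v))$ with $v=e^{2|t|}-1$. The Brownian motions $W_l$ on the two sides are independent. For $t=s/\Delta$,
$$\tilde R(s)-\tilde R(0)=-\frac{1-e^{-2|t|}}2\big(\Delta+2\tilde R(0)\big)+e^{-2|t|}\sum_l\lambda_l\Big(X_l(0)W_l(v)+\frac{W_l(v)^2-v}2\Big).$$
On bounded $s$-intervals, the sum of the centered squares is a martingale with variance $O(1/\Delta)$. Condition on a value of $X(0)$ for which $\tilde R(0)$ is bounded and $\sum_l\lambda_l^2X_l(0)^2\sim\Delta$. Then, on bounded intervals,
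$$\tilde R(s)-\tilde R(0)\xrightarrow{w}\sqrt2W(s)-|s|.\tag{11}$$
By Lemma 4(ii), the law of $\tilde R(0)$ divided by $p_0$ converges to $e^{-y}dy$ on bounded intervals. On such intervals, the variance condition fails with probability $o(p_0)$.

Again assume that $\gamma\to\gamma_0$. If $\gamma_0=0$, the bound $p_\infty\ge p_0$ suffices. If $0<\gamma_0<\infty$, integrating (11) gives, for every $L$,
$$\liminf\frac{p_\infty}{p_0}\ge\mathbb E\exp\sup_{|s|\le L}\big(\sqrt2W(s)-|s|-s^2/\gamma_0\big).$$
The right side increases to $\Psi(\gamma_0)$.

If $\gamma_0=\infty$, fill $|s|\le A\sqrt\gamma$ with intervals of length $L$, separated by gaps of length $\sqrt L$. Let $y_j$ be the maximum of the boundary on the $j$th interval. Let $E_j$ be the event that $\tilde R$ starts this interval within $A'$ of $y_j$ and is at least $y_j$ somewhere on it. By stationarity and (11), uniformly in $j$,
$$\mathbb P(E_j)=p_0e^{-y_j}\big(H_{A'}(L)+o(1)\big)\le(L+3)p_0,$$
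where $H_{A'}(L)\uparrow H(L)$ as $A'\to\infty$.

To bound intersections we use hypercontractivity (Nelson, 1973): for $\varrho$-correlated standard Gaussian vectors, $\mathbb E[g_1(X)g_2(X')]\le\|g_1\|_{L^{1+\varrho}}\|g_2\|_{L^{1+\varrho}}$. By the Markov property, we may apply this to the conditional probabilities of $E_j$ and $E_k$ given $X$ at the facing endpoints. These endpoints are a time $t$ apart, where $|j-k|\sqrt L/\Delta\le t\le1$. Using (5),
$$\mathbb P(E_j\cap E_k)\le\big((L+3)p_0\big)^{1+\tanh(t/2)}\le(L+3)\,p_0\,e^{-c|j-k|\sqrt L}.$$
Bonferroni's inequality now gives
$$\liminf\frac{p_\infty}{p_0\sqrt\gamma}\ge\frac{H_{A'}(L)}{L+\sqrt L}\int_{-A}^Ae^{-s^2}ds-CAe^{-c\sqrt L}.$$
Let $A'$, $L$ and $A$ tend to infinity in that order. The right side tends to $\sqrt\pi$, and (4) completes the proof. $\square$

### B.4 Proof of Corollary 4.1

*Proof.* Permuting the data does not change the spectrum. Among the values of $M$ obtained by permutation, let $x_\alpha$ be the smallest that leads to rejection, if there is one. Then $p_0(x_\alpha)\le\alpha$, and the fraction of rejecting permutations is at most $p_{\rm perm}(x_\alpha)$. After enlarging $\varepsilon$, Theorems 4.1 and 4.3 bound this by $\alpha(1+\varepsilon(\alpha))$. Exchangeability gives part (1).

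Part (2) follows from $[\rho^*-\hat\rho]_+\le T^{-1}\sum_{t\le T\rho^*}\mathbb I(\hat p_t\le\alpha)$. $\square$

### B.5 Proof of Lemma 1

*Proof.* The law of the maximum of Brownian motion with drift gives $H(L)=L+2-2\mathbb E[Z_1-\sqrt{L/2}]_+^2$. This proves the first claim.

The functional $\mathcal H(g)=\mathbb E\sup_sg(s)e^{\sqrt2W(s)-|s|}$ is monotone and sublinear. It is translation invariant by the Cameron–Martin formula; see Dieker and Yakir (2014). Take $g(s)=e^{-s^2/\gamma}$, so that $\mathcal H(g)=\Psi(\gamma)$.

Writing $g=\int_0^1\mathbb I(g>y)\,dy$ gives $\Psi(\gamma)\le\sqrt{\pi\gamma}+2$. In the other direction, $\int_0^Lg(\cdot-t)\,dt\ge\int_{-A}^Ag$ on $[A,L-A]$. Hence $L\Psi(\gamma)\ge H(L-2A)\int_{-A}^Ag$. Letting $L\to\infty$ and then $A\to\infty$ gives $\Psi(\gamma)\ge\sqrt{\pi\gamma}$.

Monotonicity and $\Psi\ge1$ are immediate. Continuity, including at zero, follows by dominated convergence. $\square$

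### B.6 Proof of Lemma 2

*Proof.* (i) We have $\mathbb E(N-\mathbb EN)^4\le15\omega^4$. By Hölder's inequality, the positive and negative parts of $N-\mathbb EN$ both have mean at least $\omega/8$. The Paley–Zygmund inequality then gives
$$\mathbb P\big(\pm(N-\mathbb EN)\ge\omega/16\big)\ge1/256.$$

Since $N$ is a convex function of a Gaussian vector, $\psi(y)=\Phi^{-1}(\mathbb P(N\le\mathbb EN+\omega y))$ is concave (Ehrhard, 1983). We have just shown that $|\psi|\le C$ on $[-1/16,1/16]$. By Chebyshev's inequality, $\psi(A)\ge C+1$ for an absolute constant $A$. Concavity now bounds the slope of $\psi$ on $[-1/32,1/32]$ above and below by positive constants. This proves (i).

(ii) Apply (i) to $z^\top Kz$, for which $\omega\le\sqrt2\Delta$. Restricting to $|\mu|\le\sqrt\Delta$ gives
$$J\ge c\Delta^{-1/2}\min(1,\sqrt\Delta/\omega)\ge c'/\Delta.$$
A dyadic decomposition of $|\mu|/\sqrt\Delta$ gives $\mathbb E\bar f\le C\Delta^{-1/2}\min(1,\sqrt\Delta/\omega)$. $\square$

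### B.7 Proof of Lemma 3

*Proof.* Let $\beta=\operatorname{artanh}m$. The cumulant generating function of $\eta_i(u)$ has second derivative $1-\tanh^2(\cdot-\beta)$. Hence
$$-\log\Pi_u(z)=\sum_iz_i^2\int_0^1(1-t)\tanh^2(tz_i-\beta)\,dt.\tag{12}$$

(i) On a subset of $[0,1/2]$ of measure at least $1/4$, we have $|tz_i-\beta|\ge\max(|z_i|,|\beta|)/8$. So (12) is at least
$$cm^2\|z\|^2+c\sum_i\min(z_i^2,z_i^4).$$
If $\|z\|_4>\ell$, the last sum is at least $\ell^2/2$. This proves (i).

(ii) By (i), we may assume that $\|z\|_4\le\ell$ and $m=o(1)$. Keep only the indices with $|z_i|\le1/\ell$ in (12). The discarded indices contribute at most $\ell^6=o(r)$ to $\|z\|^2$. For the retained indices, $\tanh$ may be replaced by its argument at the cost of a factor $1-o(1)$, and
$$\int_0^1(1-t)(tz_i-\beta)^2dt=\tfrac12(\beta-z_i/3)^2+z_i^2/36.$$
Let $\bar\beta$ be the average of the retained $z_i/3$ with weights $z_i^2$. By Jensen's inequality, (12) is at least $\frac12(1-o(1))\,r(\beta-\bar\beta)^2$. Take $m_0=\tanh\bar\beta$, and use $|\beta-\bar\beta|\ge|m-m_0|$. $\square$

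### B.8 Proof of Lemma 4

*Proof.* Put $h(y)=e^{-y}F(y)$, so that $h(y)\le Ce^{-|y|/2}$. By (6), it suffices to estimate $\mathbb E_{u,z}h(R)$ and the part of it that comes from states that are not regular.

**Reduction.** By Lemma 3(i), we may assume that $z\in\mathcal G_0$, $\|z\|_4\le\ell$ and $|m|\|z\|\le\ell$.

Suppose that $z'\sim N(0,A)$ with $\|A\|\le1$. Then $\|z'\|_4$ is a 1-Lipschitz function of a standard Gaussian vector, with fourth moment $3\sum_iA_{ii}^2$. By Gaussian concentration, it lies within $\ell$ of $(3\sum_iA_{ii}^2)^{1/4}$, except with negligible probability.

Take $A=K$. Since $\operatorname{Cov}(z)\succeq K$, Anderson's inequality gives $\mathbb P(\|z\|_4\le\ell)\le\mathbb P(\|z'\|_4\le\ell)$. This is negligible if $\nu>2\ell$, so we may assume that $\nu\le2\ell$. Now take $A=K(I-K)$, the covariance of $z-Kz$. This lets us also assume that $\|Kz\|_4\le5\ell$.

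Until the Gaussian case below, expectations refer to $\mathbb E_{u,z}$.

**Moments.** Let $b_i$ and $v_i$ be the mean and variance of $\eta_i$, and put $\zeta=\eta-b$. Since $|\tanh(y-\beta)|\le|y|+|m|$,
$$|b_i|\le|z_i|,\qquad|b_i-z_i|\le2|z_i|(z_i^2+m^2),\qquad0\le1-v_i\le2(z_i^2+m^2).\tag{13}$$
It follows that $\|b-z\|=\tilde O(1)$. Hölder's inequality also gives
$$|(Kz)^\top(b-z)|\le2\|Kz\|_4\|z\|_4^3+2m^2\|z\|^2=\tilde O(1),$$
$$\sum_i(1-v_i)K_{ii}\le2\|z\|_4^2\nu^2+2m^2\tau.$$
Since $2\mathbb ER=b^\top Kb+\sum_iv_iK_{ii}-r$, we obtain
$$\mathbb ER=\mu+\tilde O(1)+O(m^2\tau).\tag{14}$$

Each $\zeta_i$ takes two values, so $\zeta_i^2-v_i$ is a multiple of $\zeta_i$. Thus
$$R-\mathbb ER=R_1+R_2,\qquad R_1=a^\top\zeta,\qquad R_2=\sum_{i<j}K_{ij}\zeta_i\zeta_j,$$
where $|a_i-(Kb)_i|\le K_{ii}$. In particular, $\|a-Kz\|$ and $\|a\|_4$ are $\tilde O(1)$, and $d_i=a_i+\sum_{j\ne i}K_{ij}\zeta_j$.

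On $\mathcal G_0$ we have $\tau\le\|z\|^2+\ell^2\sqrt\Delta$, so $m^2\tau=\tilde O(\sqrt\Delta)$. We also have $\|a\|^2=\tilde O(\Delta)$. By (7) and (14), $\mathbb Eh(R)$ is negligible when $|\mu|>\Delta^{2/3}$.

We may therefore assume that $z\in\mathcal G$. Then $m^2r\le2\ell^2$ and $\mathbb ER=\mu+\tilde O(1)$. Using (13) and $(K^2)_{ii}\le K_{ii}$, we get
$$\operatorname{Var}R_1=\|Kz\|^2+\tilde O(\sqrt\Delta),\qquad2\operatorname{Var}R_2=\operatorname{tr}K^2+\tilde O(1).\tag{15}$$

**Regularity.** The same computation and (8) give $\mathbb E\|d\|^2=\Delta+O(\Delta^{2/3})$. The matrix $K$ with its diagonal removed has norm at most one, so (7) gives $\operatorname{Var}\|d\|^2=O(\Delta)$. Also,
$$\mathbb E\sum_id_i^4\le C\|a\|_4^4+C\sum_i\big((K^2)_{ii}\big)^2=\tilde O(1).$$
The first two conditions in (9) therefore fail with probability $\tilde O(1/\Delta)$. When they hold,
$$\Big|\sum_ib_id_i^2\Big|\le\|z\|_4\|d\|_4\|d\|=\tilde O(\Delta^{3/4}).$$

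For the remaining part of $\sum_i\eta_id_i^2$, we use the identity
$$\mathbb E[\zeta_ig]=v_i\,\mathbb E\,\partial_ig.\tag{16}$$
Since $d_i$ does not depend on $\eta_i$, two applications give
$$\mathbb E[\zeta_i\zeta_jd_i^2d_j^2]=v_iv_j\,\mathbb E[\partial_j(d_i^2)\,\partial_i(d_j^2)],\qquad i\ne j.$$
Moreover, $|\partial_j(d_i^2)|\le2|K_{ij}|(|d_i|+1)$. Hence
$$\mathbb E\Big(\sum_i\zeta_id_i^2\Big)^2\le\sum_i\mathbb Ed_i^4+8\sum_{i,j}K_{ij}^2(\mathbb Ed_i^2+1)=O(\Delta).$$
By Chebyshev's inequality, the state is regular except with probability $\tilde O(1/\Delta)=o(\bar f)$. This proves the second claim of (i).

**Local bound.** We use a covariance identity in the manner of Stein (1986). Fix $\delta>0$, and put
$$h_\delta(y)=\sup_{|y'-y|\le2\delta}h(y'),\qquad G(y)=\int_{-\infty}^yh_\delta.$$
Since $R_1+2R_2=\sum_i\zeta_id_i$, identity (16) gives
$$\mathbb E[(R_1+2R_2)G(R)]=\sum_iv_i\,\mathbb E[d_i\,\partial_iG(R)].$$
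Each product $d_i\,\partial_iG(R)$ is nonnegative, and it is at least $d_i^2h(R)$ when $|d_i|\le\delta$. In a regular state, (9) and (13) give $\sum_{|d_i|\le\delta}v_id_i^2\sim\Delta$. Therefore
$$(1-o(1))\,\Delta\,\mathbb E[h(R);\text{ regular}]\le\mathbb E[(R_1+2R_2)G(R)].\tag{17}$$

The pair $(R_1,R_2)/\sqrt\Delta$ is asymptotically normal. To see this, replace the $\zeta_i$ one at a time by normal variables with the same variances. At a fixed argument, the characteristic function changes by at most
$$C\Delta^{-3/2}\sum_i\Big(|a_i|^3+\big((K^2)_{ii}\big)^{3/2}\Big)=\tilde O(\Delta^{-1/2}).$$
For normal variables, diagonalize the quadratic part. Its normalized eigenvalues are $O(\Delta^{-1/2})$, which gives asymptotic normality.

By (8) and (15), $\operatorname{Var}R\sim\sigma^2$ and $\operatorname{Cov}(R_1+2R_2,R)\sim\Delta$. So for fixed $A$, uniformly on $|\mu|\le A\sqrt\Delta$,
$$\mathbb E[(R_1+2R_2)G(R)]=\frac\Delta\sigma\,\varphi(\mu/\sigma)\int h_\delta+o(\sqrt\Delta).\tag{18}$$

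When $|\mu|>A\sqrt\Delta$, subtract the constant $G(\infty)\mathbb I(\mu>0)$ from $G$. This does not change the left side of (18). The Cauchy–Schwarz inequality and (7) then bound that side in absolute value by $C\sqrt\Delta\,e^{-c\mu^2/\Delta}$. Its ratio to $\Delta\bar f$ is uniformly small for large $A$.

Letting $A\to\infty$ and $\delta\to0$ in (17) gives $\mathbb Eh(R)\le f\int h+o(\bar f)$. This proves (i).

**The Gaussian case.** Let $\eta$ be standard normal, so that $R=(Q-r)/2$. Identity (6) holds with $\Pi=1$. Under the tilt, $\zeta=\eta-z$ is standard normal, and exactly
$$R=\mu+R_1+R_2,\qquad R_1=(Kz)^\top\zeta,\qquad R_2=\tfrac12(\zeta^\top K\zeta-\tau).$$
By (7), only $z\in\mathcal G$ contributes more than a negligible amount. For such $z$, the variable $\|K\eta\|^2$ has mean $\Delta+O(\Delta^{2/3})$, and (7) puts it within $\Delta/\ell$ of $\Delta$ except with negligible probability.

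With $G'=h$, Gaussian integration by parts replaces (17) by the equality
$$\mathbb E[(R_1+2R_2)G(R)]=\mathbb E\big[\|K\eta\|^2h(R)\big]=(1+o(1))\,\Delta\,\mathbb Eh(R)+\mathrm{negl}.$$
Equation (18) and the bound following it still hold. Hence $\mathbb Eh(R)=f\int h+o(\bar f)$.

Average over $z$ and use Lemma 2(ii). Approximating the indicator of $[y,\infty)$ from above and below by continuous functions gives $\mathbb P(R\ge y)\sim e^{-y}\chi J$. The last claim of (ii) follows from the concentration of $\|K\eta\|^2$. $\square$

### B.9 Proof of Lemma 5

*Proof.* Apart from its values at jumps, the process $-\eta(1-u)$ has the law of $\eta(u)$. Also $\Pi_{1-u}(z)=\Pi_u(-z)$, and $f,\bar f$ are even. So it suffices to consider a block to the left of $1/2$, whose anchor $u$ is its right endpoint.

Put $D=\sum_iK_{ii}\eta_i(u)$. Hoeffding's inequality gives
$$\mathbb P(|D|\ge y)\le2e^{-y^2/(2\nu^4)}.\tag{19}$$

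**Low values at the anchor.** On $E_B$, let $\hat u$ be the first point of $B$ with $R\ge0$, and let $\mathcal F$ be the past up to $\hat u$. Put $\delta=(u-\hat u)/(1-\hat u)\le L/\Delta$. Given $\mathcal F$, the $U_i$ exceeding $\hat u$ are independent and uniform on $(\hat u,1)$. Consequently,
$$\begin{aligned}\mathbb E[2R(u)+r\mid\mathcal F]&=(1-\delta)^2\big(2R(\hat u)+r\big)+4\delta\,\mathbb E\Big[\sum_{U_i>u}K_{ii}\ \Big|\ \mathcal F\Big]\\&\ge(1-2\delta)r+2\delta\big(\tau-\mathbb E[|D|\mid\mathcal F]\big).\end{aligned}$$
Here we used $\sum_{U_i>u}K_{ii}=(1-u)\tau-D/2$ and $u\le1/2$. By (19) and $\nu^4\le\Delta$, it follows that
$$\mathbb E[R(u)+3L;\,E_B]\ge-(L/\Delta)\,\mathbb E[|D|-2\Delta]_+\ge-e^{-2\Delta}.$$
Hence, for $A\ge1$,
$$\mathbb P\big(E_B,\ R(u)\le-3L-A\big)\le A^{-1}\mathbb E[R(u)+3L]_++e^{-2\Delta}.\tag{20}$$

**The process inside the block.** Condition on a regular state $\eta=\eta(u)$ with $R(u)$ bounded and $|D|\le\Delta/\ell$. Since regularity requires $\nu\le2\ell$, (19) shows that the restriction on $D$ discards probability at most $e^{-2\Delta}$.

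Let $S=\{i:U_i\le u\}$. The variables $U_i'=1-U_i/u$, $i\in S$, are conditionally independent and uniform. Put
$$w=K\eta,\qquad\xi_i(\delta)=\mathbb I(i\in S)\big(\mathbb I(U_i'<\delta)-\delta\big).$$
Then $\eta(u(1-\delta))=(1-\delta)\eta-2\xi(\delta)$, so
$$R(u(1-\delta))-R(u)=-(\delta-\delta^2/2)(r+2R(u))-2(1-\delta)\,w^\top\xi+2\,\xi^\top K\xi.\tag{21}$$
The block corresponds to $s=\delta\Delta\in[0,L+o(1)]$. We treat the linear term, the centered quadratic term and the drift in turn.

We have $\|w-d\|\le\nu^2$ and $\mathbb I(i\in S)=(1-m+\eta_i)/2$. Thus (9) gives $\sum_Sw_i^2\sim\Delta/2$ and $\sum_iw_i^4=o(\Delta)$. The right-continuous version of $w^\top\xi/(1-\delta)$ is a martingale with predictable variation $s/2+o_p(1)$. The expected sum of the fourth powers of its jumps is $O(\Delta^{-1}\sum_iw_i^4)=o(1)$. By the martingale functional central limit theorem (Rebolledo, 1980), the linear term in (21) converges weakly to $\sqrt2W(s)$.

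Next,
$$\xi^\top K\xi-\mathbb E\,\xi^\top K\xi=(1-2\delta)\sum_iK_{ii}\xi_i+\sum_{i\ne j}K_{ij}\xi_i\xi_j.$$
After division by $1-\delta$ and $(1-\delta)^2$ respectively, the two sums are martingales. Their variances are $O(\nu^4/\Delta)$ and $O(1/\Delta)$. By Doob's inequality, both tend to zero uniformly in probability.

Finally, $2\,\mathbb E\,\xi^\top K\xi=\delta(1-\delta)((1-m)\tau+D)$ and $m\ge0$. The deterministic part of (21) is therefore at most
$$-\delta r+\delta^2r/2+\delta(1-\delta)\tau+o(1)=-s-s^2/\gamma+o(1).$$

**Conclusion.** Let $N=\sup_{0\le s\le L}(\sqrt2W(s)-s)$, whose law has no atoms. We have shown that
$$\mathbb P(E_B\mid\eta(u))\le F_0(R(u))+o(1),\qquad F_0(y)=\mathbb P(N\ge-y).$$
This holds uniformly over regular states with $|D|\le\Delta/\ell$ and $R(u)\ge-3L-A$; it is trivial when $R(u)\ge0$. Note that $\int F_0(y)e^{-y}dy=\mathbb Ee^N=H(L)$.

Let $F_1$ be a continuous cutoff that equals one on $[-3L-A,\infty)$. Apply Lemma 4(i) to $F_0F_1$, to $F_1$, and to the function $[y+3L]_+$ in (20). Since $e^{-2\Delta}/\chi$ is negligible,
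$$\mathbb P(E_B)/\chi\le\mathbb E\Big[\Pi_u\Big(H(L)f+\big(Ce^{3L}/A+o(1)\big)\bar f\Big)\Big]+\mathrm{negl}.$$
As $A$ is arbitrary, the first claim follows.

For the two central blocks, the paths to the left and right of $1/2$ are independent given $\eta(1/2)$. The same argument applies with $N=\sup_{|s|\le L}(\sqrt2W(s)-|s|-s^2/\gamma')$, for which $\mathbb Ee^N\le\Psi(\gamma')$. Using $\Pi_{1/2}\le1$, Lemma 2(ii) and $p_0\sim\chi J$ gives the second claim. $\square$

## References

Bai, L., K. Dębicki, E. Hashorva, and L. Luo (2018). On generalised Piterbarg constants. *Methodology and Computing in Applied Probability 20*, 137–164.

Boniece, B. C., L. Horváth, and P. Jacobs (2022). Change point detection in high dimensional data with U-statistics. *arXiv:2207.08933*.

Bücher, A. and C. Decker (2026). Simultaneous change-point inference for high-dimensional functional time series. *arXiv:2609.05077*.

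Dieker, A. B. and B. Yakir (2014). On asymptotic constants in the theory of extremes for Gaussian processes. *Bernoulli 20*, 1600–1619.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica 53*, 281–301.

Gretton, A., K. Fukumizu, Z. Harchaoui, and B. Sriperumbudur (2009). A fast, consistent kernel two-sample test. *Advances in Neural Information Processing Systems 22*.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probability Theory and Related Fields 81*, 79–109.

Hubbard, J. (1959). Calculation of partition functions. *Physical Review Letters 3*, 77–78.

Imhof, J. P. (1961). Computing the distribution of quadratic forms in normal variables. *Biometrika 48*, 419–426.

Kiefer, J. (1959). K-sample analogues of the Kolmogorov–Smirnov and Cramér–v. Mises tests. *Annals of Mathematical Statistics 30*, 420–447.

Li, S., Y. Xie, H. Dai, and L. Song (2015). M-statistic for kernel change-point detection. *Advances in Neural Information Processing Systems 28*.

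Liu, P. and L. Ji (2014). Extremes of chi-square processes with trend. *arXiv:1407.6501*.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability 18*, 1269–1283.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis 12*, 211–227.

Nie, L. and D. Nicolae (2021). A nonparametric method for gradual change problems with statistical guarantees. *Advances in Neural Information Processing Systems 34*.

Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *The Annals of Statistics 22*, 357–368.

Pinelis, I. (2012). An asymptotically Gaussian bound on the Rademacher tails. *Electronic Journal of Probability 17*.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. American Mathematical Society.

Rebolledo, R. (1980). Central limit theorems for local martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 51*, 269–286.

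Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability 18*.

Song, H. and H. Chen (2022). Practical and powerful kernel-based change-point detection. *arXiv:2206.01853*.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

Vogt, M. and H. Dette (2015). Detecting gradual changes in locally stationary processes. *The Annals of Statistics 43*, 713–740.

Wei, F. and R. M. Dudley (2011). Dvoretzky–Kiefer–Wolfowitz inequalities for the two-sample case. *arXiv:1107.5356*.
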